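\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\gap}{gap}

\title{\LARGE \bf The Price of Learning in a Single Run: Sharp Exponents for Optimal Control with Analytic Models and Co-Safe Temporal Logic Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much optimality is lost when a co-safe temporal logic task must be completed in a single run, with unknown drift and no prior data. We consider control-affine systems on a compact workspace, with exact state measurements, a known analytic input matrix of full column rank at the initial state, and a positive running cost that is quadratic in the input. The drift lies within $\epsilon$ of a known compact finite-dimensional analytic family. For every such family, we prove that the smallest loss in cost and robustness margin that can be guaranteed for all tasks of bounded cost is of exact order $\epsilon^\gamma$ as $\epsilon\to0$. The exponent $\gamma\in(0,1]$ is rational and is determined by finitely many Lie derivatives at the initial state. No controllability, identifiability, or excitation condition is assumed. The rate is attained by a controller that certifies its own correctness from the data. For a fixed task that consists of reaching one of several targets, and whose value functions satisfy an analytic regularity condition, we also determine the minimax regret, up to a logarithmic factor and an additive $O(\epsilon)$.
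\end{abstract}

\section{Introduction}
Temporal logics specify control objectives that involve sequencing, avoidance, and choice \cite{Belta}. A formula of syntactically co-safe linear temporal logic (scLTL) can be translated into a finite state automaton. When the dynamics are known, the cheapest way to satisfy the formula can then be sought by dynamic programming on the product of this automaton with the plant \cite{Papusha}.

Cohen and Belta \cite{CB} asked whether optimality and correctness can be retained when the drift is learned online. They write the drift as a parametric model plus a bounded reconstruction error, and combine model-based reinforcement learning \cite{KWD} with integral concurrent learning \cite{ICL}. Their correctness theorem requires sufficiently rich data, which are recorded in advance in their example. It also requires an ultimate bound to be small, a condition that they note cannot be formally verified. The cost actually incurred is not compared with the optimum. Asymptotic convergence cannot supply this comparison, because an scLTL task ends in finite time, and a choice between two ways of satisfying it may have to be made at the very start.

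Much of the theory of the cost of learning assumes a long interaction. Examples are regret bounds for linear systems \cite{SF} and for temporal logic objectives in finite Markov decision processes \cite{MSS}, and the reset-free method of \cite{Prajapat}, which becomes nearly optimal after a safe exploration phase. For a single run, the method of \cite{Ornik} learns the local dynamics and acts myopically, while optimal strategies have been found for particular scalar systems \cite{Fefferman,Ho}. The lower bounds of \cite{Saligrama} measure the information available before an action that forecloses a safe continuation.

A separate literature shows that analytic systems can be identified from very little data. Sussmann \cite{Sussmann} proved that a single input separates all states that any input separates; see also \cite{SW}. Recent work treats identification from one experiment \cite{Boulle} and finite-sample estimation of linearly parameterized analytic systems \cite{Musavi}. These results concern identification alone. They do not determine how much of a task's cost must be spent on it.

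In this paper, we determine this price for every compact finite-dimensional analytic model, under the assumptions of Sec.~\ref{sec:problem} and as the reconstruction error $\epsilon$ tends to zero. Our main result, Theorem~\ref{thm:main}, shows that the optimal loss in cost and margin, over all tasks of bounded cost, is of order $\epsilon^\gamma$ for a rational $\gamma$ defined by Lie derivatives at the initial state. The lower bound holds for each model separately, including underactuated, uncontrollable, and nonlinearly parameterized ones. Theorem~\ref{thm:task} determines the exponent of each individual multi-target task that satisfies a regularity assumption. Together, the theorems show that choice makes learning more expensive. For a linearly parameterized model whose basis functions are separated by $\kappa\geq1$ Lie derivatives, in the sense of Corollary~\ref{cor:linear}, the price is of order $\epsilon^{1/(\kappa+1)}$, whereas a single regular target costs only $O(\epsilon^{1/\kappa}\log(1/\epsilon))$.

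Several of our tools are classical: the Chen--Fliess expansion \cite{Fliess}, Noetherian arguments of the kind used in \cite{Sussmann,FY}, two-point lower bounds \cite{DL}, and certainty equivalence with a decaying dither \cite{SF}. The main new step is a construction that turns any two models that are hard to separate cheaply into a task that forces an early decision between them.

Section~\ref{sec:prelim} collects definitions and Sec.~\ref{sec:problem} states the problem. Section~\ref{sec:info} quantifies what a short experiment reveals. Sections~\ref{sec:all} and~\ref{sec:one} prove the two main theorems, Sec.~\ref{sec:examples} computes examples, and Sec.~\ref{sec:conclusion} discusses limitations.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_R^2\triangleq u^TRu$, and $\sat_\epsilon$ for the projection onto the closed ball of radius $\epsilon$ about the origin. Gradients of scalar functions are columns and are taken in $x$. A \emph{dyadic} number is one of the form $2^{-j}$ with $j\in\mathbb N$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $\epsilon$ or on the true drift. We write $a\asymp b$ if $cb\leq a\leq Cb$.

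\subsection{Temporal Logic Tasks}
Fix a compact workspace $\chi\subset\R^n$. A \emph{task} $\T$ consists of an scLTL formula $\phi$ over a finite set of observations, an automaton that accepts its good prefixes \cite{Belta}, and a \emph{region of interest} (ROI) $\mathcal R_o$ for each observation $o$.\footnote{We add to the alphabet one letter that labels no region, so that $\Diamond o$ can only be fulfilled by a visit to $\mathcal R_o$.} As in \cite{CB}, the ROI are disjoint and each is the closure of a nonempty open set. The word of a continuous path in $\chi$ is the finite list of ROI that it visits, with consecutive repetitions removed. A path \emph{satisfies} $\T$ if it lies in $\chi$ and its word is accepted. We use a version of the robustness margin of \cite{FP}.

\begin{definition}[Margin]
A continuous path $y:[0,T']\to\R^n$ is \emph{$\eta$-close} to $x:[0,T]\to\R^n$ if $\|y(t)-x(\varsigma(t))\|\leq\eta$ for all $t$, where $\varsigma:[0,T']\to[0,T]$ is some continuous nondecreasing surjection. The path $x$ has \emph{margin} $\eta$ if every path that is $\eta$-close to it satisfies $\T$.
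\end{definition}

A path that is $\eta'$-close to a path of margin $\eta\geq\eta'$ has margin $\eta-\eta'$.

\subsection{Lie Derivatives and Analytic Functions}
Let $X_0,\dots,X_m$ be vector fields and let $L_i$ denote differentiation along $X_i$. For a word $w=i_1\cdots i_k$ over $\{0,\dots,m\}$, put $|w|=k$ and $L_w\triangleq L_{i_1}\cdots L_{i_k}$. Given an input $u$, set $u_0\equiv1$ and define its iterated integrals and its \emph{effort} by
\[
S_\emptyset\equiv1,\qquad S_{wi}(t)\triangleq\int_0^tS_wu_i,\qquad s(t)\triangleq\int_0^t(1+\|u\|).
\]
Then $|S_w(t)|\leq s(t)^{|w|}$. Our exponents are rational because of the following result.

\begin{theorem}[\cite{vdD}]\label{thm:vdd}
Suppose that the graph of $\rho:(0,1)\to(0,\infty)$ is defined by a first-order formula built from polynomial inequalities and from real analytic functions restricted to compact semialgebraic subsets of their domains. Then there is a rational $\gamma$ such that $\rho(\epsilon)/\epsilon^\gamma$ has a finite positive limit as $\epsilon\to0$.
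\end{theorem}

\section{Problem Formulation}\label{sec:problem}
Consider the system and running cost
\begin{equation}\label{eq:dyn}
\dot x=f(x)+g(x)u,\quad x(0)=x_0\in\mathrm{Int}(\chi),\qquad r(x,u)=Q(x)+\|u\|_R^2,
\end{equation}
where $u\in\R^m$ with $m\geq1$, $Q$ is smooth and positive, and $R$ is symmetric positive definite. The state is measured exactly, and only $f$ is unknown.

\begin{assumption}\label{ass:model}
The matrix $g=[g_1,\dots,g_m]$ is real analytic and $g(x_0)$ has rank $m$. A model $f_\theta(x)$ is given that is real analytic on a neighborhood of $\R^n\times\Theta$, where $\Theta$ is a nonempty compact semialgebraic set. For a known $\epsilon>0$, the drift belongs to
\[
\mathcal F_\epsilon\triangleq\{f\text{ locally Lipschitz}:\ \sup\nolimits_\chi\|f-f_\theta\|\leq\epsilon\text{ for some }\theta\in\Theta\}.
\]
\end{assumption}

This covers polynomial and trigonometric bases, Gaussian kernels, and $\tanh$ networks with unknown weights in every layer. The drift itself need not be analytic. We write $\theta_*$ for a parameter with $\sup_\chi\|f-f_{\theta_*}\|\leq\epsilon$.

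A \emph{controller} $\pi$ assigns a locally square integrable input $u_f$ to each drift $f$, subject only to causality: if $f$ and $f'$ produce the same trajectory on $[0,t]$ under $u_f$, then $u_{f'}=u_f$ almost everywhere on $[0,t]$. Let $J(\pi,f)$ be the integral of $r$ up to the first time that the trajectory satisfies the task, and $\infty$ if it never does. All exploration is charged to this cost. Let $J_\eta(f)$ be the infimum of the cost over all trajectories of \eqref{eq:dyn} with margin $\eta$. Thus $J_0(f)$ is the optimal cost when $f$ is known.

\begin{definition}[Price of learning]
Fix a budget $M>0$. The \emph{price} $P(\epsilon)$ is the infimum of all $\eta>0$ such that, for every task, some controller $\pi$ satisfies
\begin{equation}\label{eq:goal}
J(\pi,f)\leq J_\eta(f)+\eta\qquad\text{for all }f\in\mathcal F_\epsilon\text{ with }J_\eta(f)\leq M.
\end{equation}
The \emph{minimax regret} of one task $\T$ is $P_\T(\epsilon)\triangleq\inf_\pi\sup_{f\in\mathcal F_\epsilon}\big(J(\pi,f)-J_0(f)\big)$.
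\end{definition}

Condition \eqref{eq:goal} includes correctness, and it becomes weaker as $\eta$ grows. The margin is needed because an arbitrary task may be only barely feasible.

\begin{problem}
Determine the orders of $P(\epsilon)$ and $P_\T(\epsilon)$ as $\epsilon\to0$, and find controllers that attain them.
\end{problem}

Our approach is to compare what can be observed at a cost $\delta$ with what can affect the rest of the run. Costs are compared through the Hamiltonian and its minimizer,
\[
H_\theta(x,p)\triangleq Q(x)+p^Tf_\theta(x)-\tfrac14p^Tg(x)R^{-1}g(x)^Tp,\qquad\mu(x,p)\triangleq-\tfrac12R^{-1}g(x)^Tp.
\]
For any $C^1$ function $V$, completing the square gives, along \eqref{eq:dyn},
\begin{equation}\label{eq:square}
r+\dot V=H_\theta(x,\nabla V)+\|u-\mu(x,\nabla V)\|_R^2+\nabla V^T(f-f_\theta).
\end{equation}
Since $r\geq c(1+\|u\|)$ on $\chi$, effort is bounded by a constant times cost.

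\section{Information in a Short Experiment}\label{sec:info}
In this section, the vector fields $X_0,\dots,X_m$ and a vector-valued function $\psi$ depend on a parameter in a compact subset $\mathcal P$ of a Euclidean space, and are jointly analytic near $\chi\times\mathcal P$. Constants are uniform over $\mathcal P$. We consider solutions in $\chi$ of
\begin{equation}\label{eq:general}
\dot x=X_0(x)+\sum\nolimits_{i=1}^mu_iX_i(x)+d(t),\qquad x(0)=x_0.
\end{equation}
For an integer $K\geq1$ and $\delta\in(0,1]$, define
\begin{equation}\label{eq:seminorm}
|\psi|_\delta\triangleq\max_{|w|\leq K}\delta^{|w|}\|L_w\psi(x_0)\|,\qquad\text{so that}\quad|\psi|_\delta\geq\delta^K|\psi|_1.
\end{equation}

\subsection{What Any Input Can Reveal}
The following lemma shows that finitely many Lie derivatives at $x_0$ control $\psi$ along all trajectories.

\begin{lemma}\label{lem:expand}
For every sufficiently large $K$ and every $\bar s$, there is $C$ such that, whenever $s(t)\leq\bar s$,
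\begin{align}
\max_{|w|\leq K+1}\|L_w\psi(x(t))\|&\leq C\Big(|\psi|_1+\int_0^t\|d\|\Big),\label{eq:far}\\
\Big\|\psi(x(t))-\sum_{|w|\leq K}L_w\psi(x_0)S_w(t)\Big\|&\leq C\Big(s(t)^{K+1}|\psi|_1+\int_0^t\|d\|\Big).\label{eq:fliess}
\end{align}
In particular, there is $C_0$ such that
\begin{equation}\label{eq:near}
s(t)\leq\delta\leq1\quad\Longrightarrow\quad\|\psi(x(t))\|\leq C_0\Big(|\psi|_\delta+\int_0^t\|d\|\Big).
\end{equation}
\end{lemma}

\begin{proof}
The ring of analytic germs at a point $z\in\chi\times\mathcal P$ is Noetherian. Hence the ideal generated by the components of all $L_w\psi$ is generated by those with $|w|\leq K_z$, for some $K_z$. On a neighborhood $U_z$, the components with $|w|=K_z+1$ are therefore combinations of these generators with analytic coefficients. By the Leibniz rule, the set of such combinations is invariant under each $L_i$, so it contains the components of every $L_w\psi$ on the same $U_z$.

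Cover $\chi\times\mathcal P$ by finitely many relatively compact open subsets of the $U_z$, and let $K$ be at least the corresponding $K_z$. With $E\triangleq\max_{|w|\leq K}\|L_w\psi\|$, we obtain $\|L_w\psi\|\leq CE$ on $\chi\times\mathcal P$ for $|w|=K+1$. Along \eqref{eq:general},
\begin{equation}\label{eq:chain}
\tfrac{d}{dt}L_w\psi=\sum\nolimits_{i=0}^mu_iL_{iw}\psi+O(\|d\|),\qquad|w|\leq K.
\end{equation}
Gr\"onwall's inequality for $E(x(t))$ gives \eqref{eq:far}. Integrating \eqref{eq:chain} successively for $|w|=0,\dots,K$, and bounding the terms of length $K+1$ by \eqref{eq:far}, gives \eqref{eq:fliess}. Finally, \eqref{eq:near} follows from \eqref{eq:fliess} and \eqref{eq:seminorm}.
\end{proof}

From now on, $K$ is large enough for each family to which we apply the lemma.

\subsection{An Input That Reveals as Much}
We next reverse \eqref{eq:near} for one fixed input. Let $\mathsf p_i$ be the $i$th prime, let $\mathrm{frac}$ denote the fractional part, and define the \emph{probe} $u^\circ$ by
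\[
\zeta_i(t)\triangleq\sum_{k\geq1}2^{-k}\,\mathrm{frac}(\mathsf p_i^kt),\qquad u_i^\circ(t)\triangleq\zeta_i(2^jt)\quad\text{for }2^{-j-1}<t\leq2^{-j}.
\]
Each $\zeta_i$ takes values in $[0,1]$ and has one-sided limits everywhere. In $(\frac12,1)$, it jumps exactly at the fractions whose reduced denominator is a power of $\mathsf p_i$. These $m$ sets are dense and pairwise disjoint. Using an irregular signal to separate the terms of an integral is an idea familiar from Norris-type lemmas \cite{HP}.

Let $\mathcal U_A$ be the set of inputs on $[0,1]$ such that $\int_0^{1/2}\|u\|\leq A$ and $u=\zeta+\xi$ on $(\frac12,1]$, where $\xi$ is bounded by $A$ and $A$-Lipschitz. The term $\xi$ will allow us to add the probe to a feedback law.

\begin{proposition}\label{prop:probe}
For every $A$ there are $\delta_0,C>0$ such that, if $\delta\leq\delta_0$ and $u(\delta\,\cdot)\in\mathcal U_A$, then
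\[
|\psi|_\delta\leq C\Big(\max_{t\leq\delta}\|\psi(x(t))\|+\int_0^\delta\|d\|\Big).
\]
\end{proposition}

\begin{proof}
We first show that, for all $u\in\mathcal U_A$ and real $a_w$,
\begin{equation}\label{eq:indep}
\max_{1/2\leq t\leq1}\Big|\sum\nolimits_{|w|\leq K}a_wS_w(t)\Big|\geq c\max_w|a_w|.
\end{equation}
Suppose not. The values $S_w(\frac12)$ are bounded and $\xi$ ranges over a compact set of continuous functions. In the limit we obtain an input $u=\zeta+\xi$ with $\xi$ continuous, functions on $[\frac12,1]$ with $S_\emptyset=1$ and $\dot S_{wi}=S_wu_i$, and a nontrivial relation $\sum a_wS_w\equiv0$.

Differentiation gives $\sum_{i=0}^mu_i\Pi_i=0$ almost everywhere, where $\Pi_i\triangleq\sum_wa_{wi}S_w$ is continuous. For $i\geq1$, comparing one-sided limits at the jumps of $\zeta_i$ shows that $\Pi_i$ vanishes on a dense set. Hence $\Pi_i\equiv0$ for $i\geq1$, and then $\Pi_0\equiv0$. These relations involve shorter words, so induction on the length gives $a_{wi}=0$ for all $w$ and $i$. Then $a_\emptyset=0$ as well, a contradiction.

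Rescaling time by $\delta$ multiplies $S_w$ by $\delta^{|w|}$, and $s(\delta)\leq C\delta$. Thus \eqref{eq:seminorm}, \eqref{eq:fliess}, and \eqref{eq:indep} give
$c|\psi|_\delta\leq\max_{t\leq\delta}\|\psi(x(t))\|+C\delta|\psi|_\delta+C\int_0^\delta\|d\|$.
For small $\delta$, the middle term is absorbed on the left.
\end{proof}

\section{The Price of Learning over All Tasks}\label{sec:all}
\subsection{The Exponent}
For $\theta,\theta'\in\Theta$, let $D_\delta(\theta,\theta')$ denote \eqref{eq:seminorm} for $\psi=f_{\theta'}-f_\theta$, $X_0=f_\theta$, and $X_i=g_i$. By Sec.~\ref{sec:info}, $D_\delta$ measures the discrepancy that can be seen with effort $\delta$, while $D_1$ bounds the discrepancy that can be met in the whole run. Define
\begin{equation}\label{eq:rho}
\rho(\epsilon)\triangleq\sup\Big(\{\epsilon\}\cup\{\delta\in(0,1]:\ D_\delta(\theta,\theta')\leq\epsilon\text{ and }D_1(\theta,\theta')\geq\delta\text{ for some }\theta,\theta'\}\Big).
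\end{equation}
By \eqref{eq:seminorm}, $\epsilon\leq\rho(\epsilon)\leq\epsilon^{1/(K+1)}$ for $\epsilon<1$. Theorem~\ref{thm:vdd} therefore gives a rational $\gamma\in(0,1]$ with $\rho(\epsilon)\asymp\epsilon^\gamma$. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:model}, there are $c,C>0$ such that, for all sufficiently small $\epsilon$,
\[
c\,\epsilon^\gamma\leq P(\epsilon)\leq C\epsilon^\gamma.
\]
\end{theorem}

In particular, $\gamma$ does not depend on the choice of $K$. By \eqref{eq:rho}, it does not depend on $Q$, $R$, or $M$ either.

\subsection{A Controller with an Online Certificate}
We use the data in integral form, as in \cite{ICL}. The parameters consistent with the run up to time $t$ are
\[
\Theta_t\triangleq\Big\{\theta\in\Theta:\ \Big\|x(t_2)-x(t_1)-\int_{t_1}^{t_2}\big(f_\theta(x)+g(x)u\big)\Big\|\leq\epsilon(t_2-t_1)\text{ for all }0\leq t_1<t_2\leq t\Big\}.
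\]
These sets decrease with $t$ and contain $\theta_*$. For $\theta,\theta'\in\Theta_t$, the run solves \eqref{eq:general} with $X_0=f_\theta$ and $\|d\|\leq\epsilon$, and $\|f_{\theta'}-f_\theta\|\leq2\epsilon$ along it. Hence, if $u^\circ$ is applied up to a small dyadic time $\delta$, Proposition~\ref{prop:probe} gives a constant $C_1\geq1$ with
\begin{equation}\label{eq:consistent}
D_\delta(\theta,\theta')\leq C_1\epsilon\qquad\text{for all }\theta,\theta'\in\Theta_\delta.
\end{equation}

Let $\bar s$ bound the effort of every trajectory in $\chi$ of cost at most $M+2$. Let $\beta(t)$ be the supremum of $\|f_{\theta'}(y)-f_\theta(y)\|$ over $\theta,\theta'\in\Theta_t$ and over the points $y$ that the model $f_\theta$ can reach from $x_0$ within $\chi$ with effort at most $\bar s$. This number depends only on the model and the data. With a constant $\Lambda$ specified below, the controller is as follows.
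\begin{enumerate}
\item Apply $u^\circ$ until the first dyadic time $\delta\geq\epsilon$ at which $\beta(\delta)\leq\delta$. Choose any $\hat\theta\in\Theta_\delta$.
\item If $J_{2\Lambda\delta}(f_{\hat\theta})>M+1$, report failure. Otherwise choose an input whose trajectory from $x_0$ under $f_{\hat\theta}$ has margin $2\Lambda\delta$ and cost at most $J_{2\Lambda\delta}(f_{\hat\theta})+\delta$. Apply it from the current state.
\end{enumerate}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\delta'$ be the dyadic number in $(\rho(C_1\epsilon),2\rho(C_1\epsilon)]$. If probing lasts until $\delta'$, then \eqref{eq:rho} and \eqref{eq:consistent} give $D_1<\delta'$ for all pairs in $\Theta_{\delta'}$. By \eqref{eq:far}, $\beta(t)\leq C\delta'$ for $t\geq\delta'$. Probing therefore stops at a time $\delta\leq C\epsilon^\gamma$.

Take an input of effort at most $\bar s$. Let $y$ be its trajectory under $f_{\hat\theta}$ from $x_0$, and let $z$ be its trajectory under $f$ from either $x_0$ or $x(\delta)$. While both lie in $\chi$,
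\[
\|\dot z-\dot y\|\leq\epsilon+\|f_{\theta_*}(z)-f_{\theta_*}(y)\|+\beta(\delta)+\|g(z)-g(y)\|\|u\|\leq2\delta+C(1+\|u\|)\|z-y\|.
\]
By Gr\"onwall's inequality, $\|z-y\|\leq\Lambda\delta$ and the two costs differ by at most $\Lambda\delta$. Here $\Lambda$ depends only on $\bar s$ and on bounds and Lipschitz constants of the known functions. Enlarge $\Lambda$ so that the probing arc costs at most $\Lambda\delta$ and stays within $\Lambda\delta$ of $x_0$. If one of $y,z$ has margin greater than $\Lambda\delta$, then by continuity the other cannot leave $\chi$, so these estimates hold throughout.

Whenever an input is applied in the second step, the entire executed path is thus $\Lambda\delta$-close to the planned one, and it satisfies the task. Now suppose $J_{3\Lambda\delta}(f)\leq M$. Applying the estimates to nearly optimal inputs for $f$ gives $J_{2\Lambda\delta}(f_{\hat\theta})\leq J_{3\Lambda\delta}(f)+\Lambda\delta$. For small $\epsilon$, failure is not reported, and
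\[
J(\pi,f)\leq J_{3\Lambda\delta}(f)+(3\Lambda+1)\delta.
\]
No constant depends on the task, so \eqref{eq:goal} holds with $\eta=C\epsilon^\gamma$.
\end{proof}

\begin{remark}
The controller does not need to know $\gamma$, $K$, or the constants of Sec.~\ref{sec:info}. Once the test $\beta(\delta)\leq\delta$ is passed, any plan that it executes is correct, and a report of failure proves that $J_{3\Lambda\delta}(f)>M$. Unlike the sufficient condition in \cite{CB}, the test involves no unknown quantity.
\end{remark}

\subsection{A Task That Forces an Early Decision}
For the lower bound, we build two sequences of ROI that begin in different directions, such that the cheaper sequence depends on the drift. We first do this for a constant-coefficient system $\dot y=a+Gu$, where $G$ has rank $m$, with running cost $Q_0+\|u\|_R^2$ and $Q_0>0$. Let
\[
Z\triangleq\{p:\ Q_0+p^Ta-\tfrac14p^TGR^{-1}G^Tp=0\}.
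\]
For $p\in Z$, put $u_p\triangleq-\frac12R^{-1}G^Tp$, $v_p\triangleq a+Gu_p$, and $r_p\triangleq Q_0+\|u_p\|_R^2$. Completing the square gives
\begin{equation}\label{eq:pq}
r_q+p^Tv_q=\|u_p-u_q\|_R^2,\qquad p,q\in Z.
\end{equation}
In particular, $p^Tv_p=-r_p$, so $v_p\neq0$.

A \emph{route} is a list $(p_1,h_1),\dots,(p_N,h_N)$ with $p_j\in Z$ and $h_j>0$. On its $j$th segment, which lasts $h_j$, the input is $u_{p_j}$ and we set $p(t)=p_j$. Its \emph{corners} are $y_j\triangleq\sum_{l\leq j}h_lv_{p_l}$. Given vectors $\bar c_w\in\R^n$, its \emph{cost} and \emph{sensitivity} are
\[
\ell\triangleq\sum\nolimits_jh_jr_{p_j},\qquad\sigma\triangleq\int p(t)^T\Phi(t)\,dt,\qquad\text{where }\Phi(t)\triangleq\sum\nolimits_{|w|\leq K}\bar c_wS_w(t).
\]

\begin{lemma}\label{lem:routes}
If the $\bar c_w$ are not all zero, there are two routes with equal cost and with sensitivities $\sigma^1>\sigma^2$ such that their first inputs differ, consecutive inputs on each route differ, and all their corners are distinct and nonzero.
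\end{lemma}

\begin{proof}
If $G^Tq\neq0$, the line $\R q$ meets $Z$ on both sides of the origin. Hence $Z$ lies in no affine hyperplane. Since $p\mapsto-\frac12R^{-1}G^Tp$ is onto, the vectors $(1,u_p)$, $p\in Z$, span $\R^{m+1}$.

Suppose that routes of equal cost always have equal sensitivity. Take a route of duration $T$ and append a segment $(p,h/r_p)$. This adds $h$ to the cost and $hp^T\Phi(T)/r_p+o(h)$ to the sensitivity. Hence $p^T\Phi(T)=\lambda r_p$ on $Z$ for some $\lambda$. On $Z$ we have $r_p=2Q_0+p^Ta$, so the affine function $p^T\Phi(T)-\lambda(2Q_0+p^Ta)$ vanishes on $Z$, and therefore everywhere. Setting $p=0$ gives $\lambda=0$, and so $\Phi(T)=0$ for every route.

Now $\Phi(T)$ is a polynomial in the durations, with constant term $\bar c_\emptyset$. For $N\leq K$, the coefficient of $h_1\cdots h_N$ is $\sum_{i_1,\dots,i_N}\bar c_{i_1\cdots i_N}\prod_j(1,u_{p_j})_{i_j}$. Since the $(1,u_p)$ span $\R^{m+1}$, all $\bar c_w$ vanish, a contradiction.

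We thus have two routes of equal cost and different sensitivities. Insert segments of zero duration so that the conditions on the inputs hold. Then perturb the durations, within the hyperplane $\ell^1=\ell^2$, to positive values. A coincidence between two corners, or between a corner and the origin, is a nontrivial linear condition on the durations. It can hold on the whole hyperplane only if $v_p/r_p$ is the same vector on all segments of both routes. This is impossible by \eqref{eq:pq}, because the first inputs differ. A small generic perturbation therefore avoids all coincidences and keeps the sensitivities different.
\end{proof}

The following proposition transfers these routes to the nonlinear system. All quantities belong to a sequence whose index is suppressed, and $o(\cdot)$ and $O(\cdot)$ refer to this sequence.

\begin{proposition}\label{prop:two}
Let $\delta\to0$, $\eta=o(\delta)$, and $\theta^1,\theta^2\in\Theta$ satisfy $D_1(\theta^1,\theta^2)\geq\delta$ and $D_\delta(\theta^1,\theta^2)=o(\delta)$. Put
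\[
\Delta\triangleq f_{\theta^2}-f_{\theta^1},\qquad\epsilon'\triangleq C_0D_\delta(\theta^1,\theta^2),\qquad f^1\triangleq f_{\theta^1},\qquad f^2\triangleq f_{\theta^2}-\sat_{\epsilon'}(\Delta).
\]
Then, along a subsequence, there are tasks such that $J_\eta(f^k)\to0$ for $k=1,2$, and no controller satisfies $J(\pi,f^k)\leq J_\eta(f^k)+\eta$ for both $k$.
\end{proposition}

\begin{proof}
Assume $x_0=0$. We have $f^1=f^2$ wherever $\|\Delta\|\leq\epsilon'$. For $i,k\in\{1,2\}$,
\begin{equation}\label{eq:mismatch}
\|f^k-f_{\theta^i}\|\leq\|\Delta\|,\qquad f^k-f_{\theta^i}=(k-i)\Delta+O(\epsilon').
\end{equation}
Choose $\tau\to0$ so slowly that $\delta=o(\tau)$ and $\eta+\epsilon'=o(\tau^{K+1}\delta)$. Write $D\triangleq D_\tau(\theta^1,\theta^2)$. Since $\tau^K\delta\leq D\leq D_\delta+C\tau$,
\begin{equation}\label{eq:scales}
D\to0,\qquad\eta+\epsilon'=o(\tau D).
\end{equation}
Pass to a subsequence along which $\theta^1$ and $\theta^2$ converge and $\tau^{|w|}L_w\Delta(0)/D\to\bar c_w$. The $\bar c_w$ are not all zero. Since $\Delta(0)\to0$, the vectors $f_{\theta^1}(0)$ and $f_{\theta^2}(0)$ have a common limit $a$. Fix the two routes of Lemma~\ref{lem:routes} for this $a$, $G=g(0)$, and $Q_0=Q(0)$, and let $\ell$ be their common cost.

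\emph{Step 1: The task.} Consider route $i$, omitting $i$ from its data. Define
\[
\bar V_j(y)\triangleq p_j^T(y-y_j)+\sum\nolimits_{l>j}h_lr_{p_l}\quad(j\leq N),\qquad\bar V_{N+1}\triangleq0.
\]
By \eqref{eq:pq}, $\bar V_1(0)=\ell$ and
\begin{equation}\label{eq:transversal}
(\bar V_j-\bar V_{j+1})(y_j)=0,\qquad\nabla(\bar V_j-\bar V_{j+1})^Tv_{p_j}<0.
\end{equation}
Consider the equation $H_\theta(x,\nabla\varphi)=0$ with data $\varphi=p_j^Tx$ on the hyperplane $v_{p_j}^Tx=0$, regarding $\theta$ as an additional independent variable. At $x=0$, $\theta=\lim\theta^i$, and $\nabla\varphi=p_j$, this problem is noncharacteristic, because $\partial H/\partial p=v_{p_j}\neq0$. The method of characteristics \cite[Sec.~3.2]{Evans} gives a local solution that is smooth in $(x,\theta)$ and has gradient $p_j$ at that point. Let $\varphi_j$ be this solution at $\theta=\theta^i$, and set
\[
V_j\triangleq\varphi_j+\tau\bar V_j(0)+\omega^i\quad(j\leq N),\qquad V_{N+1}\triangleq0,\qquad\omega^1\triangleq0,\quad\omega^2\triangleq\tfrac12\tau D(\sigma^1+\sigma^2).
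\]
Then $V_j(\tau y)/\tau\to\bar V_j(y)$ in $C^1$ on bounded sets. The feedback $\mu_j\triangleq\mu(x,\nabla V_j)$ equals $u_{p_j}+o(1)$ for $\|x\|=O(\tau)$.

Fix $\varrho>0$ so small that the closed $\varrho$-balls about the corners of both routes are disjoint and miss the origin. Let the ROI of the observation $o_j^i$ be the closure of
\[
\{x:\ \|x-\tau y_j\|<\tau\varrho,\ V_j(x)<V_{j+1}(x)\},
\]
which is eventually nonempty by \eqref{eq:transversal}. The formula is $\phi^1\vee\phi^2$, where $\phi^i\triangleq\Diamond(o_1^i\wedge\Diamond(o_2^i\wedge\cdots\wedge\Diamond o_N^i))$.

Suppose that a trajectory of $f^k$ stays within $O(\tau)$ of the origin and visits the ROI of route $i$ at times $t_1<\dots<t_N$. Put $t_0=0$. By \eqref{eq:square}, its cost up to $t_N$ is
\begin{equation}\label{eq:cost}
\tau\ell+\omega^i+\Xi+I,
\end{equation}
where
\[
\Xi\triangleq\sum_j(V_{j+1}-V_j)(x(t_j))+\sum_j\int_{t_{j-1}}^{t_j}\|u-\mu_j\|_R^2,\qquad I\triangleq\sum_j\int_{t_{j-1}}^{t_j}\nabla V_j^T(f^k-f_{\theta^i}).
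\]
Every term of $\Xi$ is nonnegative.

\emph{Step 2: The cost when the drift is known.} On the plant $f^k$, follow route $k$ by applying $\mu_j$ until $V_j-V_{j+1}=-C\eta$, where $C$ exceeds the local Lipschitz constants of these differences. After space and time are divided by $\tau$, the trajectory converges to the route, by \eqref{eq:transversal}. The closed $\eta$-ball about the $j$th switching point lies in the $j$th ROI, so the trajectory has margin $\eta$. By \eqref{eq:mismatch} and \eqref{eq:cost},
\begin{equation}\label{eq:oracle}
J_\eta(f^k)+\eta\leq\tau\ell+\omega^k+O(\eta+\epsilon').
\end{equation}

\emph{Step 3: A successful controller takes route $k$ on $f^k$.} Suppose that, along a further subsequence, some controller succeeds on both plants. Its run on $f^k$ completes some route $i$, which we may take to be fixed along the subsequence. By \eqref{eq:oracle}, the run has effort $O(\tau)$ and stays within $O(\tau)$ of the origin.

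Apply \eqref{eq:fliess} with $\psi=\Delta$ and $d=f^k-f_{\theta^1}$, so that $\|d\|\leq\|\Delta\|$. Along the run, this gives $\max\|\Delta\|\leq CD+C\tau\max\|\Delta\|$. Hence
\begin{equation}\label{eq:Delta}
\Delta(x(t))=O(D),\qquad\Delta(x(t))=\sum\nolimits_{|w|\leq K}L_w\Delta(0)S_w(t)+O(\tau D).
\end{equation}
Thus $I=O(\tau D)$, and comparing \eqref{eq:cost} with \eqref{eq:oracle} gives $\Xi=O(\tau D)=o(\tau)$. It follows that $\int_{t_{j-1}}^{t_j}\|u-u_{p_j}\|=o(\tau)$, and so
\[
x(t_j)=x(t_{j-1})+(t_j-t_{j-1})v_{p_j}+o(\tau),\qquad(V_j-V_{j+1})(x(t_j))=o(\tau).
\]
By \eqref{eq:transversal} and induction on $j$, we get $(t_j-t_{j-1})/\tau\to h_j$ and $x(t_j)/\tau\to y_j$. The rescaled input $u(\tau\,\cdot)$ therefore converges in $L^1$ to the input of the route, and its iterated integrals converge uniformly. Now \eqref{eq:mismatch} and \eqref{eq:Delta} give
\[
I=(k-i)\,\tau D\,(\sigma^i+o(1))+O(\epsilon').
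\]
If $i\neq k$, then $\omega^i-\omega^k+(k-i)\tau D\sigma^i=\frac12\tau D(\sigma^1-\sigma^2)$. By \eqref{eq:scales}, the cost \eqref{eq:cost} then exceeds the bound \eqref{eq:oracle}. Hence $i=k$, and the same comparison now gives $\Xi=O(\eta+\epsilon')=o(\delta)$.

\emph{Step 4: The choice precedes the information.} Let $u^k$ be the controller's input on $f^k$, and let $\bar u^k$ be the first input of route $k$. Since $\Xi=o(\delta)$ and eventually $t_1>\delta$,
\begin{equation}\label{eq:start}
\int_0^\delta\|u^k-\bar u^k\|^2=o(\delta),\qquad k=1,2.
\end{equation}
In particular, the run on $f^1$ has $s(c\delta)\leq\delta$ for a fixed $c\in(0,1)$. By \eqref{eq:near}, $\|\Delta\|\leq\epsilon'$ along it up to time $c\delta$, so $f^1=f^2$ there. Causality gives $u^1=u^2$ on $[0,c\delta]$. This contradicts \eqref{eq:start}, because $\bar u^1\neq\bar u^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
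Suppose that $P(\epsilon)=o(\epsilon^\gamma)$ along a sequence $\epsilon\to0$, and put $\eta=P(\epsilon)+\epsilon^2$. Then \eqref{eq:goal} can be met for every task.

If $\gamma<1$, take $\delta=\frac12\rho(\epsilon/C_0)$. By \eqref{eq:rho} and the monotonicity of $D_\delta$ in $\delta$, some pair has $D_\delta\leq\epsilon/C_0=o(\delta)$ and $D_1\geq\delta$. Both plants of Proposition~\ref{prop:two} belong to $\mathcal F_\epsilon$, a contradiction.

If $\gamma=1$, fix $\theta$ and consider the auxiliary analytic family $f_\theta(x)+\lambda(x-x_0)$, $\lambda\in[0,1]$. Take the pair of parameters $0$ and $\lambda=\epsilon/\mathrm{diam}(\chi)$, and let $\delta=\lambda\|g_1(x_0)\|$. Then $D_1\geq\delta$ and $D_\delta=O(\lambda\delta)$, so Proposition~\ref{prop:two} applies to this family. By \eqref{eq:mismatch}, both plants are within $\epsilon$ of $f_\theta$ on $\chi$, which is again a contradiction.
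\end{proof}

\begin{remark}
Since $J_\eta\geq J_0$, the lower bound also holds for the regret against the exact optimum. It uses one disjunction and no obstacles. Because only two plants are involved, a randomized controller fails on one of them with probability at least $\frac12$.
\end{remark}

\section{The Price of Learning for a Given Task}\label{sec:one}
A particular task may be easier than the worst one, since some decisions can wait while the system moves and learns. We now determine the exponent of each task in a regular class.

\subsection{Regular Tasks}
The following assumption plays the role of the differentiability assumed of the value function in \cite{CB}. It is stronger in that it requires analyticity near the optimal trajectories.

\begin{assumption}\label{ass:regular}
The formula is $\Diamond o_1\vee\dots\vee\Diamond o_N$, and $x_0$ lies in no ROI. For each target $b$, there are a compact set $\chi_b\subseteq\chi$ and a function $V_b(x,\theta)$ that is $C^2$ near $\chi\times\Theta$ and analytic near $\chi_b\times\Theta$. With $\mu_{b,\theta}\triangleq\mu(x,\nabla V_b(x,\theta))$, the following hold for all $\theta,\theta'\in\Theta$:
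\begin{enumerate}
\item $H_\theta(x,\nabla V_b)\geq0$ on $\chi$, with equality on $\chi_b$;
\item $V_b\leq0$ on $\chi\cap\mathcal R_{o_b}$, and $V_b>0$ on $\chi_b\setminus\mathcal R_{o_b}$;
\item the trajectory $x^*_{b,\theta}$ of $f_\theta+g\mu_{b,\theta}$ from $x_0$ reaches $\mathcal R_{o_b}$, and lies in $\mathrm{Int}(\chi_b)$ up to and including that time;
\item $\mu_{b,\theta}(x_0)\neq\mu_{b',\theta'}(x_0)$ for $b'\neq b$.
\end{enumerate}
\end{assumption}

Along $x^*_{b,\theta}$, the function $V_b$ decreases at a rate of at least $\min_\chi Q$. Hence small perturbations of this closed loop also reach the target inside $\chi_b$, uniformly in $\theta$. Let $f$ be within $O(\epsilon)$ of $f_\theta$ on $\chi$. Then \eqref{eq:square} gives $J_0(f)=\min_bV_b(x_0,\theta)+O(\epsilon)$. Put $\gap_b(\theta)\triangleq V_b(x_0,\theta)-\min_{b'}V_{b'}(x_0,\theta)$. A trajectory of bounded cost $J$ that ends in target $b$ satisfies
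\begin{equation}\label{eq:regret}
J-J_0(f)\geq\gap_b(\theta)+\int\|u-\mu_{b,\theta}(x)\|_R^2-O(\epsilon).
\end{equation}
Equality holds up to $O(\epsilon)$ if the trajectory stays in $\chi_b$ and ends on first entering that target. Continuing the optimal feedback until $V_b=-C\eta$ shows that $J_\eta(f)\leq J_0(f)+O(\eta+\epsilon)$ for small $\eta$. Theorem~\ref{thm:main}, with $M$ large, therefore gives
\begin{equation}\label{eq:apriori}
P_\T(\epsilon)=O(\epsilon^\gamma).
\end{equation}

\subsection{The Exponent of a Task}
By \eqref{eq:regret}, a controller with regret $\eta$ can deviate from the optimal feedback over $[0,t]$ by about $\alpha=\sqrt{\eta/t}$. This limits both the errors it may make and the experiments it may perform. Given $b$ and $\theta_1$, let $N_{t,\alpha}(\psi)$ denote $|\psi|_t$ for the fields
\begin{equation}\label{eq:closed}
X_0=f_{\theta_1}+g\mu_{b,\theta_1},\qquad X_i=\alpha g_i.
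\end{equation}
We apply Sec.~\ref{sec:info} on $\chi_b$, with parameter $(\theta_1,\theta_2,\alpha)\in\Theta^2\times[0,1]$, to $\psi=f_{\theta_2}-f_{\theta_1}$ and to $\psi=\mu_{b,\theta_2}-\mu_{b,\theta_1}$.

\begin{definition}[Blocked target]
Target $b$ is \emph{$(\epsilon,\eta)$-blocked} at $\theta$ if there are $\theta_1,\theta_2\in\Theta$, with $D_\eta(\theta,\theta_1)\leq\epsilon$ and $D_\eta(\theta,\theta_2)\leq\epsilon$, such that either $\gap_b(\theta_1)\geq\eta$, or, for some $t\in[\eta,1]$ and $\alpha=\sqrt{\eta/t}$,
\begin{equation}\label{eq:blocked}
N_{t,\alpha}(f_{\theta_2}-f_{\theta_1})\leq\epsilon\qquad\text{and}\qquad N_{t,0}(\mu_{b,\theta_2}-\mu_{b,\theta_1})\geq\alpha.
\end{equation}
\end{definition}

In the first case the target may be the wrong one. In the second, two plants require different inputs before they can be told apart. Let $\rho_\T(\epsilon)$ be the supremum of $\epsilon$ and of all $\eta\in(0,1]$ such that, at some $\theta$, every target is $(\epsilon,\eta)$-blocked. By Theorem~\ref{thm:vdd}, $\rho_\T(\epsilon)\asymp\epsilon^{\gamma_\T}$ for a rational $\gamma_\T\in[0,1]$.

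\begin{theorem}\label{thm:task}
Under Assumptions~\ref{ass:model} and~\ref{ass:regular}, we have $\gamma_\T\geq\gamma$, and there are $c,C>0$ such that, for all sufficiently small $\epsilon$,
\[
c\,\epsilon^{\gamma_\T}\leq P_\T(\epsilon)+\epsilon\leq C\epsilon^{\gamma_\T}\log(1/\epsilon).
\]
\end{theorem}

\begin{proof}
We first record two estimates for $\Gamma=\mu_{b,\theta_2}-\mu_{b,\theta_1}$ along $x^*=x^*_{b,\theta_1}$. The $k$th time derivative of $\Gamma(x^*)$ is $L_0^k\Gamma(x^*)$. By \eqref{eq:far} with $\alpha=0$, the derivative of order $K+1$ is at most $Ct^{-K}N_{t,0}(\Gamma)$ in norm. Taylor's formula and the equivalence of norms on polynomials of degree at most $K$ give, for all sufficiently small $t$,
\begin{equation}\label{eq:taylor}
\max_{[0,2t]}\big(\|\Gamma(x^*)\|+t\|L_0\Gamma(x^*)\|\big)\leq CN_{t,0}(\Gamma),\qquad\int_0^t\|\Gamma(x^*)\|^2\geq c\,t\,N_{t,0}(\Gamma)^2.
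\end{equation}

\emph{Lower bound.} We may assume $\gamma_\T<1$. Choose $\eta\geq\frac12\rho_\T(\epsilon)$ and a parameter $\theta$ at which every target is $(\epsilon,\eta)$-blocked. Then $\epsilon=o(\eta)$. Let $C_2\geq C_0$ be a constant fixed below. It suffices to rule out that, along a sequence $\epsilon\to0$, some controller has regret $o(\eta)$ on $\mathcal F_{C_2\epsilon}$.

Its run on $f_\theta$ ends in some target $b$. Let $\theta_1,\theta_2$ show that $b$ is blocked, and define two plants in $\mathcal F_{C_2\epsilon}$ by
\[
f^1\triangleq f_{\theta_1}-\sat_{C_0\epsilon}(f_{\theta_1}-f_\theta),\qquad f^2\triangleq f_{\theta_2}-\sat_{C_2\epsilon}(f_{\theta_2}-f^1).
\]
By \eqref{eq:regret}, the input of each of the three runs differs from the feedback for its own parameter and target by $o(\eta)$ in squared $L^2$ norm. Fix a small $c_*>0$. On $[0,c_*]$, the runs then stay in a neighborhood of $x_0$ that lies in all the sets $\chi_{b'}$, meets no ROI, and on which feedbacks for different targets are uniformly separated.

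The run on $f_\theta$ has $s(c_*\eta)\leq\eta$. By \eqref{eq:near}, $f^1=f^2=f_\theta$ along it up to time $c_*\eta$. The three runs thus coincide on $[0,c_*\eta]$, and the separation of the feedbacks forces all of them to end in target $b$. By \eqref{eq:regret}, $\gap_b(\theta_1)=o(\eta)$. Hence \eqref{eq:blocked} holds for some $t$.

On $f^1$, write $u=\mu_{b,\theta_1}(x)+\nu$. The Cauchy--Schwarz inequality gives $\int_0^{c_*t}\|\nu\|=o(\alpha t)$. The run solves \eqref{eq:general} with the fields \eqref{eq:closed}, the input $\nu/\alpha$, and $\|d\|\leq C_0\epsilon$. The effort of this input up to time $c_*t$ is at most $t$. By \eqref{eq:near} and \eqref{eq:blocked}, $\|f_{\theta_2}-f^1\|\leq C\epsilon$ along this part of the run, with $C$ independent of $C_2$. Take $C_2\geq C$. The runs on $f^1$ and $f^2$ then coincide on $[0,c_*t]$, and so $\int_0^{c_*t}\|\Gamma(x)\|^2=o(\eta)$.

Gr\"onwall's inequality and $\epsilon=o(\alpha)$ give $\|x-x^*\|=o(\alpha)$ on this interval. Hence $\int_0^{c_*t}\|\Gamma(x^*)\|^2=o(\eta)$ as well. But $N_{c_*t,0}(\Gamma)\geq c_*^K\alpha$, so \eqref{eq:taylor} bounds this integral below by a constant times $t\alpha^2=\eta$. This contradiction proves the lower bound. Together with \eqref{eq:apriori}, it gives $\gamma_\T\geq\gamma>0$.

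\emph{Upper bound.} We will choose a large $A$, then a small dyadic $\delta_1$, and then a large $C_3\geq C_1$, all independent of $\epsilon$. Let $\eta$ be the dyadic number in $(\rho_\T(C_3\epsilon),2\rho_\T(C_3\epsilon)]$. Put $t_j\triangleq2^j\eta$ and $\alpha_j\triangleq\sqrt{\eta/t_j}$, and define $j_*$ by $t_{j_*}=\delta_1$. At each time $t_j$, the controller chooses any $\hat\theta_j\in\Theta_{t_j}$. It acts as follows.
\begin{enumerate}
\item On $[0,\eta]$, apply $u^\circ$. Then choose a target $b$ that is not $(C_3\epsilon,\eta)$-blocked at $\hat\theta_0$. One exists by the choice of $\eta$.
\item On $(t_{j-1},t_j]$, for $1\leq j\leq j_*$, apply $u=\mu_{b,\hat\theta_{j-1}}(x)+\alpha_ju^\circ(t)$.
\item After time $\delta_1$, apply $u=\mu_{b,\hat\theta_{j_*}}(x)$.
\end{enumerate}
The inputs are bounded, so the state stays near $x_0$ until time $\delta_1$. By \eqref{eq:consistent}, $\theta_*$ and all $\hat\theta_j$ are eligible as $\theta_1,\theta_2$ in the definition of a blocked target. In particular, $\gap_b(\theta_*)<\eta$.

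Take $\theta_1=\theta_*$, $\Gamma_j\triangleq\mu_{b,\hat\theta_j}-\mu_{b,\theta_*}$, and $\nu\triangleq u-\mu_{b,\theta_*}(x)$. We prove by induction that, for $1\leq j\leq j_*$,
\begin{equation}\label{eq:induction}
\|\Gamma_{j-1}(x)\|+t_j\big\|\tfrac{d}{dt}\Gamma_{j-1}(x)\big\|\leq A\alpha_j\qquad\text{a.e. on }[t_{j-1},t_j].
\end{equation}
For $j=1$ this holds when $A$ is large, since $\alpha_1=2^{-1/2}$. Suppose that it holds up to $j$. Summing a geometric series gives $\int_0^{t_j}\|\nu\|\leq CA\alpha_jt_j$, so $\nu(t_j\,\cdot)/\alpha_j\in\mathcal U_{CA}$. We also have $\|f_{\hat\theta_j}-f_{\theta_*}\|\leq2\epsilon$ along the run up to $t_j$. If $\delta_1$ is small and $C_3$ is large in terms of $A$, Proposition~\ref{prop:probe} for the fields \eqref{eq:closed} gives $N_{t_j,\alpha_j}(f_{\hat\theta_j}-f_{\theta_*})\leq C_3\epsilon$. Since $b$ is not blocked,
\begin{equation}\label{eq:learned}
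N_{t_j,0}(\Gamma_j)<\alpha_j.
\end{equation}
Let $j<j_*$. By \eqref{eq:taylor}, $\|\Gamma_j(x^*)\|+t_{j+1}\|L_0\Gamma_j(x^*)\|\leq C_4\alpha_{j+1}$ on $[0,t_{j+1}]$, with $C_4$ independent of $A$. On $[t_j,t_{j+1}]$ we thus have $\|\nu\|\leq C\alpha_j+C\|x-x^*\|$. Since $\epsilon\leq\alpha_j$, Gr\"onwall's inequality gives $\|x-x^*\|\leq CA\alpha_jt_j$. Moreover, $\frac{d}{dt}\Gamma_j(x)=L_0\Gamma_j(x)+O(\|\nu\|+\epsilon)$. The left side of \eqref{eq:induction} for $j+1$ is therefore at most $(C_4+CA\delta_1)\alpha_{j+1}$. Taking $A\geq2C_4$ and $\delta_1$ small closes the induction.

At $j=j_*$, \eqref{eq:learned} gives $N_{1,0}(\Gamma_{j_*})=O(\sqrt\eta)$, and $\int_0^{\delta_1}\|\nu\|=O(\sqrt\eta)$. Apply \eqref{eq:far} with $\alpha=0$ and $d=g\nu+f-f_{\theta_*}$. For bounded $t\geq\delta_1$, and as long as the state is in $\chi_b$,
\[
\|\nu(t)\|=\|\Gamma_{j_*}(x(t))\|\leq C\Big(\sqrt\eta+\int_{\delta_1}^t\|\nu\|\Big).
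\]
Hence $\|\nu\|=O(\sqrt\eta)$ after time $\delta_1$. The run stays within $O(\sqrt\eta)$ of $x^*$ and reaches target $b$ inside $\chi_b$. By the equality case of \eqref{eq:regret}, its regret is at most
\[
C\eta+C\sum\nolimits_{j\leq j_*}\alpha_j^2t_j=O(\eta\log(1/\eta)).\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}
We first compute the exponents for the linearly parameterized models used in \cite{CB}. Let $f_\theta=\theta^TY(x)$ with $Y:\R^n\to\R^{p_1}$. For $X_0=f_\theta$ and $X_i=g_i$, let $\kappa(\theta)$ be the least $k$ such that the vectors $L_wY(x_0)$ with $|w|\leq k$ span $\R^{p_1}$.

\begin{corollary}\label{cor:linear}
Let Assumption~\ref{ass:model} hold. Suppose that $\kappa(\theta)$ is finite on $\Theta\subset\R^{p_1\times n}$ and attains its maximum $\kappa$ at an interior point. Then
\[
P(\epsilon)\asymp\epsilon^{1/(\kappa+1)}.
\]
If $\kappa\geq1$ and $\T$ satisfies Assumption~\ref{ass:regular} with a single target, then $P_\T(\epsilon)=O(\epsilon^{1/\kappa}\log(1/\epsilon))$.
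\end{corollary}

\begin{proof}
Take $K\geq\kappa$. By compactness, $D_\delta\geq c\delta^\kappa\|\theta'-\theta\|$ and $D_1\leq C\|\theta'-\theta\|$. Hence $\rho(\epsilon)\leq C\epsilon^{1/(\kappa+1)}$. Conversely, let $\theta$ be the interior maximizer, and let $\xi\neq0$ be orthogonal to all $L_wY(x_0)$ with $|w|<\kappa$. Obtain $\theta'$ by adding $C\delta\xi$ to one column of $\theta$. For $C$ large and $\delta$ small, $D_1\geq\delta$ and $D_\delta=O(\delta^{\kappa+1})$. Thus $\gamma=1/(\kappa+1)$.

A single target has zero gap, so it can only be blocked through \eqref{eq:blocked}. By the Leibniz rule, adding a feedback to $X_0$ does not change the spans that define $\kappa(\theta)$. Hence \eqref{eq:blocked} implies $c(\alpha t)^\kappa\|\theta_2-\theta_1\|\leq\epsilon$ and $\alpha\leq C\|\theta_2-\theta_1\|$. It follows that $\epsilon\geq c\,\eta^{(\kappa+1)/2}t^{(\kappa-1)/2}\geq c\,\eta^\kappa$, so $\gamma_\T\geq1/\kappa$.
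\end{proof}

\paragraph*{The model of Cohen and Belta}
The example in \cite{CB} has $n=m=2$, $x_0=[-2,2]^T$, and $Y=[x_1,\,x_2,\,x_2q(x_1)]^T$ with $q(x_1)=1-(\cos2x_1+2)^2$. The determinant of $[Y,\partial_1Y,\partial_2Y]$ is $-x_1x_2q'(x_1)$, which is nonzero at $x_0$. Thus $\kappa=1$ for any full-dimensional box $\Theta$. With reconstruction error $\epsilon$ and a cost as in \eqref{eq:dyn}, the price is of order $\sqrt\epsilon$, while a single regular target costs $O(\epsilon\log(1/\epsilon))$.

\paragraph*{Larger bases}
For a fully actuated system whose basis consists of all monomials of degree at most $k$, Corollary~\ref{cor:linear} gives $\gamma=1/(k+1)$. For any basis covered by the corollary, counting partial derivatives gives $\binom{n+\kappa}{n}\geq p_1$, and so $\gamma=O(p_1^{-1/n})$ for fixed $n$. Adding basis functions may reduce $\epsilon$, but it drives the exponent to zero however they are chosen.

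\paragraph*{A fixed task with the worst exponent}
Let $\dot x=\theta x^k+u$ with $k\geq2$ even, $\Theta=[-1,1]$, $x_0=0$, $\chi=[-2,2]$, and $Q=R=1$. The task is to reach $\{x\geq1\}$ or $\{x\leq-1\}$. Assumption~\ref{ass:regular} holds with
\[
V_+=2\int_x^1\Big(\sqrt{1+f_\theta^2}-f_\theta\Big),\qquad V_-=2\int_{-1}^x\Big(\sqrt{1+f_\theta^2}+f_\theta\Big).
\]
Here $V_-(0,\theta)-V_+(0,\theta)=4\theta/(k+1)$ and $D_\eta(0,\theta)=k!\,|\theta|\,\eta^k$. Both targets are therefore $(C\eta^{k+1},\eta)$-blocked at $\theta=0$, and $\gamma_\T=\gamma=1/(k+1)$.

\paragraph*{Every rational exponent occurs}
Let $\dot x=\theta^k+\theta^lx^k+u$ with integers $1\leq l\leq k$, $\Theta=[0,1]$, and $x_0=0$. Put $z=|\theta^l-\theta'^l|$. Then $D_\delta\asymp\max(|\theta^k-\theta'^k|,\delta^kz)$ and $z^{k/l}\leq|\theta^k-\theta'^k|\leq kz/l$, with equality on the left when $\theta'=0$. Hence $D_1\asymp z$, and \eqref{eq:rho} gives $\gamma=l/k$.

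\section{Conclusion and Future Work}\label{sec:conclusion}
For every model that satisfies Assumption~\ref{ass:model}, correctness and near-optimality can be achieved in one run without prior data, and the unavoidable loss is of order $\epsilon^\gamma$. A short probe followed by a single plan attains this order. For an individual regular task, a decaying probe added to a certainty-equivalent feedback attains the exponent of that task, which can be larger.

The results have several limitations. They are asymptotic in $\epsilon$, and the constants, which come partly from compactness, may be large. We have not bounded the computation needed to evaluate $\beta$ or to plan for the identified model. Theorem~\ref{thm:task} leaves a logarithmic gap and covers only the tasks of Assumption~\ref{ass:regular}. It remains open to find the exponents of individual tasks with several stages or with active obstacle constraints, and to treat stochastic disturbances and an unknown input matrix.

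\end{document}
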